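# A One-Sum Proof of the Mistake Bound for Additive Category Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the mistake bound of Crammer and Singer (2003) for the MMP family of topic-ranking algorithms. It covers every update in the family and every bounded loss, with the original constant. The progress made on a round is written exactly as one sum over wrongly ordered pairs, and each term is bounded directly from the hypotheses. We need no separate estimate of the norm of an update, and neither the Cauchy–Schwarz inequality nor Jensen's inequality. The same computation gives the refined bound for the error-set loss over $k$ topics, and lowers its constant from $2(k-1)$ to the sharp value $k$.

## 1. Introduction

This paper concerns the analysis of online algorithms for topic ranking. Such an algorithm reads a document, orders $k$ topics by their estimated relevance, and is then told which topics were relevant. If a story about wages is ranked with `sports` above `labour`, a natural response is to move the prototype of `labour` toward the story and that of `sports` away from it. The MMP algorithms of Crammer and Singer (2003) take an arbitrary weighted average of these pairwise corrections and scale it by the loss just suffered. The main theorem about them states that if losses are at most $A$, documents have norm at most $B$, and the data can be ranked with margin $\gamma$, then the cumulative loss is at most $2AB^2/\gamma^2$.

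There are two classical routes to a bound of this kind. The first, due to Block (1962) and Novikoff (1962), tracks both the norm of the weights and their inner product with a separator, and joins the two by the Cauchy–Schwarz inequality. Crammer and Singer follow this route, and Mohri and Rostamizadeh (2013) give a compact version for binary classification. The second route tracks only the squared distance to a scaled separator. It is due to Ridgway (1962), is presented by Block and Levin (1970), and was recently extended to convex inequalities by Bauschke and Tung (2026). Either route can be applied to MMP by stacking the prototypes into one vector, as in Kesler's construction (Duda and Hart, 1973; Har-Peled et al., 2002). Later work analyzes related ranking algorithms through duality (Crammer and Singer, 2005; Shalev-Shwartz and Singer, 2007; Amit et al., 2008) or regret bounds for gradient descent (Chaudhuri and Tewari, 2015).

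The shortest proof of the MMP bound that we know how to assemble from this literature is Ridgway's argument on the stacked prototypes. It estimates two things on each round: a term that is linear in the update, and the squared norm of the update. We keep Ridgway's potential and remove the second estimate. Crammer and Singer handle linear terms by regrouping a sum over topics as a sum over pairs. Our observation is that this regrouping remains valid when the summands contain the update coefficients themselves. A single application therefore handles the entire change in potential, including its quadratic part.

Sections 2 and 3 recall the setting and the algorithms. Section 4 proves the mistake bound, and Section 5 derives the sharp bound for the error-set loss. Section 6 compares the proof with the classical ones.

## 2. Problem Setting

Let $\mathcal Y=\{1,\dots,k\}$, with $k\ge2$, be the set of topics. An example consists of a document $\bar x\in\mathbb R^n$ and a set $y\subseteq\mathcal Y$ of relevant topics. A ranker holds prototypes $\bar w_1,\dots,\bar w_k\in\mathbb R^n$ and sorts the topics by decreasing score $\bar w_p\cdot\bar x$, with ties resolved in any way. Its *error-set* on the example is

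$$
E=\{(r,s)\;:\; r\in y,\ s\notin y,\ (\bar w_r-\bar w_s)\cdot\bar x\le 0\}.
$$

The ranking is *perfect* when $E$ is empty. A *ranking-loss* assigns a nonnegative number to the ranking and the set $y$, and vanishes on perfect rankings. In particular, a positive loss implies that $E$ is nonempty.

## 3. The MMP Family of Algorithms

MMP starts from $\bar w_1^1=\dots=\bar w_k^1=0$. On round $t$ it ranks the topics for $\bar x^t$, receives $y^t$, and suffers a loss $\ell^t$. If $\ell^t=0$, the prototypes stay as they are. Otherwise, it chooses any nonnegative weights $\alpha^t_{r,s}$ that vanish outside the current error-set $E^t$ and sum to one, and sets

$$
\bar w_p^{t+1}=\bar w_p^t+\tau_p^t\,\bar x^t,
\qquad
\tau_p^t=
\begin{cases}
\phantom{-}\ell^t\sum_{s\notin y^t}\alpha^t_{p,s}, & p\in y^t,\\[4pt]
-\ell^t\sum_{r\in y^t}\alpha^t_{r,p}, & p\notin y^t.
\end{cases}
\tag{1}
$$

Thus $|\tau_p^t|\le\ell^t$. Each pair $(r,s)$ contributes $\ell^t\alpha^t_{r,s}$ to $\tau^t_r$ and the opposite amount to $\tau^t_s$. Equivalently, for all real numbers $f_1,\dots,f_k$,

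$$
\sum_p\tau_p^t f_p=\ell^t\sum_{(r,s)\in E^t}\alpha^t_{r,s}\,(f_r-f_s),
\tag{2}
$$

since the coefficient of $f_p$ on the right is the definition of $\tau_p^t$. This is the regrouping that Crammer and Singer apply to scores in their Equation (4).

## 4. Analysis

We now prove Theorem 2 of Crammer and Singer (2003). The idea is to scale the separating prototypes until their margin is as large as any change that one update can make to the score difference of a pair. Every update then brings the algorithm closer to the scaled prototypes.

**Theorem 1 (Mistake bound)** *Run any algorithm of the MMP family on $(\bar x^1,y^1),\dots,(\bar x^T,y^T)$, and suppose that $\|\bar x^t\|\le B$ and $\ell^t\le A$ for all $t$. Suppose also that $\gamma>0$ and that prototypes $\bar w_1^*,\dots,\bar w_k^*$ satisfy $\sum_p\|\bar w_p^*\|^2=1$ and*

$$
(\bar w_r^*-\bar w_s^*)\cdot\bar x^t\ge\gamma
\qquad\text{for all } t,\ r\in y^t,\ s\notin y^t.
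\tag{3}
$$

*Then*

$$
\sum_{t=1}^T\ell^t\le 2A\,\frac{B^2}{\gamma^2}.
$$

**Proof** We may assume that some loss is positive. Then $A>0$, and $B>0$ by (3). Set

$$
c=2AB^2,\qquad \bar u_p=\frac c\gamma\,\bar w_p^*,\qquad \Phi^t=\sum_p\|\bar u_p-\bar w_p^t\|^2 .
$$

Take a round $t$ with positive loss, and drop the index $t$ except on $\Phi$. Expanding the squares, and then applying (2) with $f_p=(2\bar u_p-2\bar w_p-\tau_p\bar x)\cdot\bar x$, gives

$$
\begin{aligned}
\Phi^t-\Phi^{t+1}
&=\sum_p\tau_p\,(2\bar u_p-2\bar w_p-\tau_p\bar x)\cdot\bar x\\
&=\ell\sum_{(r,s)\in E}\alpha_{r,s}\Big[\,
2\underbrace{(\bar u_r-\bar u_s)\cdot\bar x}_{\ge\,c}
-2\underbrace{(\bar w_r-\bar w_s)\cdot\bar x}_{\le\,0}
-\underbrace{(\tau_r-\tau_s)\|\bar x\|^2}_{\le\,c}\,\Big]
\;\ge\;c\,\ell .
\end{aligned}
\tag{4}
$$

The three marked bounds come from (3), the definition of $E$, and $|\tau_p|\le A$, respectively. Rounds with zero loss leave $\Phi$ unchanged. Summing over all rounds, we obtain

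$$
c\sum_{t=1}^T\ell^t\;\le\;\Phi^1-\Phi^{T+1}\;\le\;\Phi^1=\frac{c^2}{\gamma^2},
$$

and dividing by $c$ proves the theorem. ■

The proof places no restriction on how the admissible weights are chosen. It therefore applies to every run of a randomized update as well.

## 5. Refined Analysis for ErrSetSize

The loss ErrSetSize is $\ell^t=|E^t|$, and the Uniform update takes $\alpha^t_{r,s}=1/|E^t|$ on $E^t$. For this combination, Crammer and Singer (2003, Corollary 3) rework their norm estimate and obtain the bound $2(k-1)B^2/\gamma^2$.

Our proof needs no reworking. It is valid for any $c>0$ that satisfies the third marked bound in (4) on every update, and it then gives $\sum_t\ell^t\le c/\gamma^2$. In the present case $\ell^t\alpha^t_{r,s}=1$ on $E^t$, so $|\tau_p^t|$ counts the pairs of $E^t$ that contain $p$. A relevant topic lies in at most $k-|y^t|$ pairs, and a non-relevant topic in at most $|y^t|$. Hence

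$$
\tau_r^t-\tau_s^t\le (k-|y^t|)+|y^t|=k\qquad\text{for }(r,s)\in E^t,
$$

and we may take $c=kB^2$. This proves the following.

**Corollary 2** *Under the hypotheses of Theorem 1, MMP with ErrSetSize and the Uniform update satisfies*

$$
\sum_{t=1}^T|E^t|\le k\,\frac{B^2}{\gamma^2}.
$$

Equality is possible for every $k\ge2$ and $T\ge1$. Let $\bar x^1,\dots,\bar x^T$ be orthonormal, so that $B=1$, and let $y^t=\{1\}$ for all $t$. The prototypes on round $t$ lie in the span of the earlier documents, so all scores are zero. Ties belong to the error-set, and the cumulative loss is therefore $T(k-1)$. Now put

$$
\bar z=\frac{\bar x^1+\dots+\bar x^T}{\sqrt{Tk(k-1)}},\qquad
\bar w_1^*=(k-1)\bar z,\qquad
\bar w_2^*=\dots=\bar w_k^*=-\bar z .
$$

These prototypes have $\sum_p\|\bar w_p^*\|^2=1$ and satisfy (3) with $\gamma^2=k/(T(k-1))$. The bound of Corollary 2 thus equals $T(k-1)$. For $k=2$ and $A=1$, the same example attains the bound of Theorem 1.

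## 6. Summary and Discussion

We derived the MMP mistake bound from one exact expression for the progress on a round, followed by a telescoping sum. To see what this saves, consider the classical proofs in their most compact form. Stack the prototypes into vectors $W^t$, $W^*$ and $U$, and let $\Delta^t=W^{t+1}-W^t$.

| Proof | Tracked across rounds | Estimated on each round | Step after summing |
|---|---|---|---|
| Block–Novikoff, as used by Crammer and Singer | $\langle W^*,W^t\rangle$ and $\lVert W^t\rVert^2$ | $\langle W^*,\Delta^t\rangle$, $\langle W^t,\Delta^t\rangle$ and $\lVert\Delta^t\rVert^2$ | Cauchy–Schwarz, then division |
| Ridgway on stacked prototypes | $\Phi^t$ | $\langle U-W^t,\Delta^t\rangle$ and $\lVert\Delta^t\rVert^2$ | Division |
| Section 4 | $\Phi^t$ | The single sum (4) | Division |

For the binary Perceptron, the bound on the norm of an update is simply a hypothesis, and for $k=2$ our proof reduces to Ridgway's argument. For larger $k$, the pairwise corrections share topics, so the norm of their average requires an argument of its own. One can use convexity of the norm, or bound the squared marginals of $\alpha$ as in Equations (9) and (10) of Crammer and Singer. Our gain over the second row is the removal of this step, which is also the step that the original analysis has to redo for ErrSetSize. Compared with the first row, we also save a recurrence and the Cauchy–Schwarz inequality, but that saving is Ridgway's.

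The treatment of the quadratic term has a precedent in graph theory. In the setting of Section 5, identity (2) with $f_p=\tau_p^t$ reads $\sum_p d_p^2=\sum_{(r,s)\in E^t}(d_r+d_s)$, where $d_p$ is the degree of $p$ in the graph of wrongly ordered pairs. Together with $d_r+d_s\le k$, this is the double count in a standard proof of Mantel's theorem (see Aigner and Ziegler, 2018). Our contribution is to carry out a weighted form of this count in the same sum as the margin and error terms.
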